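\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{No Deterministic Equation of Motion for ReLU Networks:\\
Gradient Descent Branches in the Continuous-time Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous-time theories of training presuppose that gradient descent (GD) approaches a curve as its learning rate $\eta$ tends to zero. We prove that this fails for ReLU networks, even with full batches and a random initialization. Under a condition on the data that typical high-dimensional Gaussian samples satisfy, networks of every depth have an open set of initializations from almost all of which GD has no limit as $\eta\to0$. For two-layer networks of width $m$ with the hinge loss and Gaussian weights, the failure has probability $1-O(e^{-cm})$. Every prediction of the weights that has a limit as $\eta\to0$ then errs by an amount independent of $\eta$ and $m$. The cause is a neuron whose outgoing weight changes sign while it oscillates across an activation boundary. Its later path is decided at scale $\eta^2$, by a quantity that GD nearly conserves modulo a lattice. For a second kind of branching, which occurs with three or more hidden layers, we compute the limit of GD exactly: it is a gradient flow that tosses a coin with an explicit bias. Finally, already for one neuron and two samples, the branch decides whether training fits the data.
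\end{abstract}

\section{Introduction}\label{sec:intro}
An equation of motion (EoM) determines the future of a system from its present state. Miyagawa \cite{miyagawa} asked how far the training of a neural network can be predicted by such an equation. For smooth networks the answer is positive. Over a bounded time interval, GD with learning rate $\eta$ stays within $O(\eta)$ of gradient flow (GF), and counter terms added to GF cancel the discretization error to any order \cite{miyagawa,hlw}.

ReLU networks are not smooth, yet much of their theory is also written in continuous time. GF then becomes a differential inclusion, which may have several solutions. The available justification is that GD approaches the \emph{set} of solutions \cite{bhs,ddkl}. The familiar examples with several solutions start on an activation boundary, so one may hope that random initialization removes the ambiguity. Failing that, one may hope that GD selects one solution. This leads to the question that comes before any counter term:
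\begin{quote}
\emph{From a random initialization, does GD on a ReLU network have a limit as $\eta\to0$?}
\end{quote}

In general it does not. A neuron can be pressed against the activation boundary of one sample from both sides. Both forces are proportional to its outgoing weight. When that weight passes through zero, the valley turns into a ridge and the neuron falls off. We prove that GD falls to each side with probability bounded below, on every set of such initializations of positive measure, for all sufficiently small $\eta$. The algorithm contains no noise.

Our contributions are as follows.
\begin{enumerate}
\item We identify the points at which this happens. Near them GD follows one of two GF solutions with error $O(\eta)$ (Theorem~\ref{thm:branches}), and its choice does not settle as $\eta\to0$ (Theorem~\ref{thm:main}).
\item We show that such points exist at every depth and width, for every smooth loss, under a mild condition on the data (Proposition~\ref{prop:data} and Theorem~\ref{thm:depth}).
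\item For wide two-layer networks with the hinge loss, we show that GD has no limit with probability exponentially close to one, and that the discretization error is of order one (Theorem~\ref{thm:wide}).
\item We derive an exact random EoM on an open set of deep networks (Theorem~\ref{thm:exact}), and we show that branching can change the final outcome of training (Corollary~\ref{cor:neuron}).
\end{enumerate}

\section{Related Work}\label{sec:related}
Corrections to GF by backward error analysis \cite{hlw,barrett,miyagawa} require smoothness, and the general comparison of GD with GF in \cite{elkabetz} is stated in terms of the Hessian. For nonsmooth losses, the results of \cite{ddkl,bhs} give convergence to the solution set and leave open which solution is followed. Uniqueness in a natural class is known for a population risk with a regular density \cite{eberle}. For finite data, non-uniqueness is noted in \cite{ew,boursier,min}. Lyu et al.\ \cite{lyu} describe branching on ridges and exclude it by a ``non-branching'' assumption. In \cite[Remark~7]{min} it is observed that the irregular solutions met there are avoided by random initialization. Sensitivity of the iterates at activation crossings is studied in \cite{lzy}. The motion of a single neuron under fixed residuals goes back to \cite{maennel}. We know of no earlier proof that full-batch GD on a ReLU network lacks a continuous-time limit on a set of initializations of positive measure.

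Our reversal points are degenerate two-fold singularities in the sense of piecewise-smooth dynamics \cite{filippov}. Simpson \cite{simpson} and Simpson and Jeffrey \cite{sj} showed that small perturbations resolve two-folds probabilistically. Randomness that survives a vanishing regularization is known as spontaneous stochasticity; see \cite{dmr}. Averaging over small shifts of the initial state is the classical method of arbitrary functions \cite{hopf}. The new ingredients here are Lemmas~\ref{lem:lattice} and~\ref{lem:window}, which control the unperturbed iteration at scale $\eta^2$ over order $1/\eta$ oscillations.

\section{Continuous-time Limit of Gradient Descent}\label{sec:limit}
We first say what a possibly random limit of GD is (Section~\ref{sec:def}). We then describe the points where GF branches (Section~\ref{sec:rev}).

\subsection{Approach and Definitions}\label{sec:def}
Let $\sigma(t)=\max(t,0)$. A network with $L\ge2$ layers and scalar output is
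\[
h_\theta(x)=W_L\,\sigma\bigl(b_{L-1}+W_{L-1}\cdots\sigma(b_2+W_2\,\sigma(W_1x))\cdots\bigr),
\]
which for $L=2$ reads $\sum_{j=1}^m a_j\sigma(w_j\cdot x)$. A first-layer bias is obtained by appending a constant to the input. For nonzero inputs $x_1,\dots,x_n\in\R^d$ and weight decay $\lambda\ge0$, put
\[
f(\theta)=\frac1n\sum_{i=1}^n\ell_i(h_\theta(x_i))+\frac\lambda2|\theta|^2,\qquad
r_i(\theta)=-\frac1n\ell_i'(h_\theta(x_i)),\qquad \rho_i=-\frac1n\ell_i'(0).
\]
Each $\ell_i$ is assumed to be $C^3$ near $0$. Except in Corollary~\ref{cor:neuron}, the outputs will stay in that neighborhood. GD is $\theta_{k+1}=\theta_k-\eta g(\theta_k)$, where $g$ is the backpropagation gradient of $f$ with $\sigma'(0)=0$. GF is $\dot\theta\in-\partial f(\theta)$, with the Clarke subdifferential.

Fix a time $T$ and write $\Theta_\eta(\theta_0)=\theta_{\lfloor T/\eta\rfloor}$. A measurable family of probability measures $(\mu_{\theta_0})_{\theta_0\in U}$ is a \emph{limit law} of GD on $U$ if, along some sequence $\eta\to0$,
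\begin{equation}\label{eq:young}
\int_U\varphi(\theta_0)\,\Psi(\Theta_\eta(\theta_0))\,d\theta_0\ \longrightarrow\ \int_U\varphi(\theta_0)\int\Psi\,d\mu_{\theta_0}\,d\theta_0
\end{equation}
for all integrable $\varphi$ and bounded continuous $\Psi$. On the sets used below, $\Theta_\eta$ is locally bounded uniformly in $\eta$. By the fundamental theorem on Young measures \cite{ball}, every sequence $\eta\to0$ then has a subsequence with a limit law. A deterministic limit corresponds to point masses $\mu_{\theta_0}$.

Let $\theta_0$ be random with a density on $U$. A \emph{prediction} is a family of measurable maps $\bar\theta_\eta(\theta_0)$ that converges in probability to some $\bar\theta(\theta_0)$ as $\eta\to0$. The value at time $T$ of any measurable choice of GF solution is a prediction. So is that of any corrected equation $\dot\theta=-g-\eta\xi$ whose chosen solutions converge as $\eta\to0$. The \emph{discretization error} of a prediction is $|\Theta_\eta-\bar\theta_\eta|$.

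\begin{lemma}[Meaning of a limit law]\label{lem:young}
Suppose that \eqref{eq:young} holds along a sequence. Along that sequence:
\begin{enumerate}
\item[(i)] for almost every $\theta_0$, every point of the support of $\mu_{\theta_0}$ is a limit point of $\Theta_\eta(\theta_0)$;
\item[(ii)] for every prediction and every $\delta>0$,
$\ \liminf\PP(|\Theta_\eta-\bar\theta_\eta|>\delta)\ge\E\,\mu_{\theta_0}\{\theta:|\theta-\bar\theta(\theta_0)|>\delta\}$.
\end{enumerate}
\end{lemma}
The proof is standard and is included in Appendix~\ref{app:young}.

\subsection{Where Gradient Flow Branches}\label{sec:rev}
\begin{definition}\label{def:rev}
A point $\theta^*$ is a \emph{reversal point} with parameter $\alpha\in(\frac13,\frac23)$ if there are affine coordinates $\theta=(u,z)$, centered at $\theta^*$ and with $z\in\R$, such that near $\theta^*$
\[
-g(\theta)=V_s(\theta)=(F_s(\theta),G_s(\theta)),\qquad s=\one[z>0],
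\]
where the fields $V_0,V_1$ are $C^2$ and satisfy:
\begin{enumerate}
\item[(R1)] $F_0=F_1$ on $\{z=0\}$;
\item[(R2)] $G_s(\theta)=a(u)\beta_s(\theta)-\lambda z$ for $C^2$ functions with $a(0)=0$ and $\beta_s(0)=\alpha-s$;
\item[(R3)] $Da(0)F_0(0)=-1$.
\end{enumerate}
\end{definition}
In a network, $z$ is a preactivation and $a$ is the outgoing weight of the same neuron, both rescaled. The boundary $z=0$ attracts while $a>0$ and repels once $a<0$. Before the reversal, the neuron is active for roughly a fraction $\alpha$ of the steps. We start from the set
\[
U_T=\{(u,z):\ |u|<T^{1/2},\ \ T/4<a(u)<T/3,\ \ |z|<T^{5/2}\},
\]
which is open, and nonempty for small $T$.

\begin{theorem}[Two branches]\label{thm:branches}
At a reversal point there are $c,C>0$ such that the following holds for all small $T$ and all $\theta_0\in U_T$. GF is unique until the time $t_*\in(T/5,T/2)$ at which $a$ vanishes, and $z(t_*)=0$. Continuing with $V_1$ or $V_0$ gives two GF solutions $\theta^+$ and $\theta^-$, with $\pm z^\pm(T)\ge cT^2$. For small $\eta$, the set $U_T$ splits into Borel sets $E_\eta^+$ and $E_\eta^-$ such that
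\[
\max_{k\le T/\eta}|\theta_k-\theta^\pm(k\eta)|\le C\eta\qquad\text{for }\theta_0\in E^\pm_\eta .
\]
\end{theorem}
The proof is a one-sided Gr\"onwall estimate; see Appendix~\ref{app:branches}.

\paragraph{Discussion.}
GF has a continuum of further solutions, which stay on the ridge for a while before leaving it. GD discards all of them. Non-uniqueness of GF therefore does not by itself answer our question, since GD might also discard one of $\theta^\pm$.

\section{Discretization Error}\label{sec:error}
Our main theorem says that GD keeps both branches, everywhere in $U_T$.

\begin{theorem}[GD does not select a branch]\label{thm:main}
At a reversal point, put $\zeta=\frac15\min(\alpha-\frac13,\frac23-\alpha)$ and $p=\zeta^2/300$. For all small $T$ and every measurable $W\subset U_T$,
\begin{equation}\label{eq:main}
\liminf_{\eta\to0}\operatorname{Leb}(W\cap E_\eta^\pm)\ \ge\ p\operatorname{Leb}(W).
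\end{equation}
Hence every limit law on $U_T$ has the form
\[
\mu_{\theta_0}=\pi(\theta_0)\,\delta_{\theta^+(T)}+(1-\pi(\theta_0))\,\delta_{\theta^-(T)},\qquad p\le\pi\le1-p\ \text{ almost everywhere.}
\]
\end{theorem}
The proof is in Appendix~\ref{app:main}. The two branches end at distance at least a constant times $T^2$, so no point is close to both. Applying Lemma~\ref{lem:young} along subsequences gives the following.

\begin{corollary}[The error does not vanish]\label{cor:error}
For almost every $\theta_0\in U_T$, the limit of $\Theta_\eta(\theta_0)$ as $\eta\to0$ does not exist. There is $c>0$ such that, for every density of $\theta_0$ on $U_T$ and every prediction,
\[
\liminf_{\eta\to0}\PP\bigl(|\Theta_\eta-\bar\theta_\eta|>cT^2\bigr)\ge p .
\]
\end{corollary}

\paragraph{Discussion.}
In the variables $A=a/\eta$ and $Z=z/\eta^2$, GD is approximately
\[
A_{k+1}=A_k-1,\qquad Z_{k+1}=Z_k+A_k(\alpha-\one[Z_k>0]).
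\]
Each piece of this map preserves distances in $Z$, so there is no stretching to create randomness. On the contrary, a range of $Z$ of length about $1/\eta$ is folded into one of bounded length, and the folding could send nearly everything to one side. Two facts prevent this. First, nearby orbits differ only by exchanging an active step with an adjacent inactive one, and each exchange shifts $Z$ by one. Their difference is thus preserved modulo $1$. In the true iteration each exchange has an error and there may be order $1/\eta$ exchanges, but their net signed number is bounded and the errors telescope. Second, if $A$ lands close to $0$, then $|Z|<1$ at that step, with a margin. For a range of residues modulo $1$, the residue then determines the sign.

\section{Application: Deep and Wide ReLU Networks}\label{sec:app}
We now locate reversal points in actual networks. The condition on the data is the following.

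\begin{assumption}\label{ass:data}
After reordering the samples, there is $w_*\in\R^d$ with $w_*\cdot x_1=0$ and $w_*\cdot x_i\ne0$ for $i\ge2$, such that
\[
\rho_1\sum_i\rho_i\,\sigma(w_*\cdot x_i)>0,\qquad
\alpha:=-\frac{1}{\rho_1|x_1|^2}\sum_{i:\,w_*\cdot x_i>0}\rho_i\,x_i\cdot x_1\in\Bigl(\frac13,\frac23\Bigr).
\]
\end{assumption}
Only one sample and one activation pattern need to qualify. For the square, logistic and hinge losses with labels $y_i=\pm1$, the vector $\rho$ is a positive multiple of $y$. For linearly independent unit inputs it is then enough that two samples of one class have inner product in $(-\frac23,-\frac13)$. The assumption also holds for standard random data.

\begin{proposition}[Typical data]\label{prop:data}
Let the $x_i$ be independent $N(0,I_d)$ vectors, with $n,d\to\infty$ and $n/d\to\gamma\in(0,\infty)$. Let the labels $y_i=\pm1$ depend only on a fixed number of input coordinates and on independent noise, and let $\rho$ be a positive multiple of $y$. Then Assumption~\ref{ass:data} holds with probability tending to one.
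\end{proposition}
The proof is in Appendix~\ref{app:data}.

\subsection{Networks of Any Depth}
\begin{theorem}[Reversal points exist]\label{thm:depth}
Under Assumption~\ref{ass:data}, the network has a reversal point for every $L\ge2$, all hidden widths and every $\lambda\ge0$. Consequently, if the initialization has an everywhere positive density, then with positive probability GD has no limit as $\eta\to0$.
\end{theorem}
The point is constructed in Appendix~\ref{app:depth}.

\subsection{Wide Two-layer Networks}
In a wide network every neuron has a chance to pass near a reversal point, and failure becomes the rule. We use the mean-field scaling, in which $|\theta_0|^2\approx d+1$ at every width.

\begin{theorem}[Failure with overwhelming probability]\label{thm:wide}
Let $L=2$, let Assumption~\ref{ass:data} hold, and let each $\ell_i$ be affine near $0$, as the hinge loss is. Let the entries of $\theta_0$ be independent $N(0,1/m)$. For every small $T$ there are $c,C,\delta>0$ such that, for every width $m$:
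\begin{enumerate}
\item[(i)] every prediction satisfies
\[
\liminf_{\eta\to0}\PP\bigl(|\Theta_\eta-\bar\theta_\eta|>\delta\bigr)\ge1-Ce^{-cm};
\]
\item[(ii)] with probability at least $1-Ce^{-cm}$, the weights $\Theta_\eta(\theta_0)$ have at least $2^{cm}$ limit points as $\eta\to0$, and
\[
\limsup_{\eta\to0}h_{\Theta_\eta}(x_1)-\liminf_{\eta\to0}h_{\Theta_\eta}(x_1)\ge\delta .
\]
\end{enumerate}
\end{theorem}
The proof, in Appendix~\ref{app:wide}, shows that in every limit law a fixed fraction of the neurons toss independent coins. Part (i) concerns the weights at every small learning rate. Part (ii) shows that the output has no limit either, although the learning rates that realize its extreme values may be rare.

\subsection{An Exact Random Equation of Motion}
What replaces a deterministic EoM? Deeper networks have a second kind of branching, for which we can answer exactly. A valley can turn into a ridge abruptly, when a dead unit in the next layer switches on.

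\begin{theorem}[Exact limit law]\label{thm:exact}
Let $L\ge4$, let all hidden widths be at least $3$, and let $\lambda\ge0$. Suppose that $\rho_1\ne0$ and that some $w_\circ$ has $w_\circ\cdot x_1=1$ and $w_\circ\cdot x_i<0$ for $i\ge2$. There are $T>0$ and a nonempty open set $U$ with the following properties.

From $\theta_0\in U$, GF reaches the zero set of a second-layer preactivation $z$ and slides along it. At a time $t_*<T$ a third-layer preactivation $v=\hat v+e\,\sigma(z)$ reaches zero, where $e$ is the connecting weight. GF then has continuations $\theta^\pm$ into $\{\pm z>0\}$. As $\eta\to0$, without passing to a subsequence, GD has the limit law $\pi\delta_{\theta^+(T)}+(1-\pi)\delta_{\theta^-(T)}$, where
\begin{equation}\label{eq:pi}
\pi=\frac{\beta_0\,(\nu_0+e\beta_0/2)}{\beta_0\nu_1-\beta_1\nu_0}\in\Bigl(\frac15,\frac13\Bigr).
\end{equation}
Here $\beta_s=\nabla z\cdot V_s$ and $\nu_s=\nabla\hat v\cdot V_s$, the fields $V_0,V_1$ are the negative gradients on the sides $z<0$ and $z>0$ before the switch, and all quantities are evaluated at $\theta(t_*)$.
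\end{theorem}
The proof is in Appendix~\ref{app:exact}. Assumption~\ref{ass:data} is not needed. With a first-layer bias, the hypothesis holds for \emph{every} data set with distinct inputs and nonzero $\rho_i$: take $x_1$ to be a vertex of the convex hull of the inputs.

\subsection{The Outcome of Training}
The choice of branch can matter forever.

\begin{corollary}[One neuron, two samples]\label{cor:neuron}
Let $h_\theta(x)=a\sigma(w\cdot x)$ on $\R^2$, let $x_1,x_2$ be unit vectors with $x_1\cdot x_2=-\frac12$, and let $\ell_i(t)=\frac12(t-1)^2$ and $\lambda=0$. For almost every $\theta_0$ in a nonempty open set, there are arbitrarily small $\eta$ with $\lim_kf(\theta_k)=0$, and arbitrarily small $\eta$ with $\liminf_kf(\theta_k)\ge\frac14$.
\end{corollary}
The proof is in Appendix~\ref{app:neuron}.

\section{Conclusion and Limitations}
For ReLU networks, smoothness is more than a technical assumption in the derivation of an EoM. Deterministic GD can lack a continuous-time limit on a set of initializations of positive, or even overwhelming, probability. No counter term with convergent solutions repairs this. In the cases we analyzed, the limits of GD are probability laws on GF solutions.

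Several questions remain open. Theorem~\ref{thm:wide} needs a locally affine loss. For the square and logistic losses we prove only positive probability, with no bound uniform in the width, because oscillating neurons then interact through the residuals. The open sets we construct in deep networks have special activation patterns. At reversal points we do not show that the limit law is unique, and we do not treat $\alpha\notin(\frac13,\frac23)$. Our constants are small, and we have not measured the effect in practical training. Finally, GF from a balanced two-layer initialization preserves the signs of the outer weights, so analyses in that setting do not meet reversal points.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:young}}\label{app:young}
(i) Let $B$ be an open ball from a countable base. Let $W$ be the set of $\theta_0$ in a given bounded set such that $\Theta_\eta(\theta_0)\notin B$ for all terms of the sequence after a given one. Apply \eqref{eq:young} with $\varphi=\one_W$ and $\Psi=\operatorname{dist}(\cdot,B^c)$. It gives $\mu_{\theta_0}(B)=0$ almost everywhere on $W$. Taking a countable union proves (i).

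(ii) Take $\varphi$ to be the density of $\theta_0$ times a bounded continuous function of $\bar\theta(\theta_0)$. Then \eqref{eq:young} shows that $(\bar\theta,\Theta_\eta)$ converges in law to $(\bar\theta(\theta_0),\theta)$, where $\theta\sim\mu_{\theta_0}$. The same holds for $(\bar\theta_\eta,\Theta_\eta)$. Apply the portmanteau theorem.\qed

\subsection{Proof of Theorem~\ref{thm:branches}}\label{app:branches}
Here and in Appendix~\ref{app:main}, $\iota=T^{1/2}$, and the constants in $O(\cdot)$ depend only on the reversal point. We take $T$ small, and then $\eta$ small in terms of $T$.

By (R1), $F(\theta)=F_{\one[z>0]}(\theta)$ is Lipschitz. GF reads
\[
\dot u=F(\theta),\qquad \dot z=a(u)\bigl((1-s)\beta_0+s\beta_1\bigr)-\lambda z,
\]
where $s(t)\in[0,1]$ equals $\one[z>0]$ whenever $z\ne0$. Solutions exist \cite[\S7]{filippov}. Up to time $T$, all GF solutions and GD orbits from $U_T$ stay within $O(\iota)$ of the origin. There,
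\begin{equation}\label{eq:local}
Da\,F_s=-1+O(\iota),\qquad \beta_s=\alpha-s+O(\iota),\qquad \tfrac14\le\beta_0\le1,\qquad -1\le\beta_1\le-\tfrac14 .
\end{equation}

\paragraph{The branches.}
Take any GF solution. By \eqref{eq:local}, $a$ vanishes at a single time $t_*\in(T/5,T/2)$, and $\int_0^{t_*}a\,dt\ge T^2/40$. Before $t_*$ we have $\frac{d}{dt}|z|\le-a/4$ wherever $z\neq0$. Since $|z(0)|<\iota T^2$, it follows that $z(t_*)=0$. Now follow $V_1$ from $\theta(t_*)$. Then $a<0$ and $\dot z+\lambda z\ge|a|/4$. Hence $z>0$, so this curve solves GF, and $z(T)\ge cT^2$. The case of $V_0$ is symmetric.

\paragraph{Tracking before $t_*$.}
Consider any GD orbit that starts in $U_T$ within $O(\eta)$ of $\theta(0)$, and write $s_k=\one[z_k>0]$. Let $(\Delta u,\Delta z)$ be its linear interpolation minus $\theta(t)$, and put $M=|\Delta u|+\max(|\Delta z|,\eta)$. For almost every $t\le t_*$ in $(k\eta,(k+1)\eta)$,
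\[
\Delta\dot u=O(M),\qquad \Delta\dot z=(s_k-s(t))\,a(u(t))\,(\beta_1-\beta_0)(\theta(t))+O(M).
\]
One step moves $z$ by less than $\eta$. So if $|\Delta z|>\eta$, then $z_k-z(t)$ has the sign of $\Delta z$, and $(s_k-s(t))\Delta z\ge0$. Since $a\ge0$ and $\beta_1<\beta_0$, the first term of $\Delta\dot z$ does not increase $|\Delta z|$. Thus $\dot M\le O(M)$, and
\begin{equation}\label{eq:track}
M(t)=O(\eta)\qquad(0\le t\le t_*).
\end{equation}
This holds for every GF solution from $\theta(0)$. Letting $\eta\to0$ gives uniqueness up to $t_*$.

\paragraph{Tracking after $t_*$.}
Each step lowers $a$ by $\eta(1+O(\iota))$. By \eqref{eq:track}, the first $k_*$ with $a(u_{k_*})<0$ satisfies $k_*\eta=t_*+O(\eta)$ and $\theta_{k_*}=\theta(t_*)+O(\eta)$. Let $E^+_\eta$ be the set where $z_{k_*}>0$, and let $E_\eta^-$ be its complement in $U_T$. When $a<0$, the update $z\mapsto(1-\eta\lambda)z+\eta a\beta_s$ preserves $s$. From step $k_*$ on, GD is therefore Euler's method for a single smooth field, and its error is $O(\eta)$.\qed

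\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Put $\eps=\zeta/200$. Fix $\theta_0\in U_T$, with GF solution $\theta(t)$, and put $\kappa=\lfloor t_*/\eta\rfloor$. Choose a vector $e_a$ with $Da(0)e_a=1$. We study the GD orbits started from
\begin{equation}\label{eq:shift}
\theta_0+(\tau\eta\,e_a,\ \omega\eta^2),\qquad(\tau,\omega)\in[-2,1]\times[0,1].
\end{equation}
These points lie in $U_T$ for small $\eta$, uniformly for $\theta_0$ in a compact subset. For any of these orbits put $A_k=a(u_k)/\eta$ and $Z_k=z_k/\eta^2$. Then
\begin{equation}\label{eq:AZ}
A_{k+1}=A_k-1+O(\iota),\qquad Z_{k+1}=(1-\eta\lambda)Z_k+A_k\beta_{s_k}(\theta_k).
\end{equation}
The proof uses three lemmas. The first uses $\tau$ to bring $A_\kappa$ close to zero.

\begin{lemma}[Timing]\label{lem:timing}
There is an interval $I\subset[-2,1]$ of length $2\eps$ such that $|A_\kappa|\le2\eps$ for all $\tau\in I$ and $\omega\in[0,1]$.
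\end{lemma}
\begin{proof}
The function $Da\,F$ is Lipschitz. By \eqref{eq:track}, the increments of $a(u_k)$ and of $a(u(k\eta))$ therefore differ by $O(\eta^2)$ for $k<\kappa$. The initial difference is $\tau\eta(1+O(\iota))$. Summing gives $A_\kappa=A^*+\tau+O(\iota)$, where $A^*=a(u(\kappa\eta))/\eta\in[0,1+O(\iota)]$. Take $I=[-A^*-\eps,-A^*+\eps]$.
\end{proof}

From now on $\tau\in I$. By \eqref{eq:local} and \eqref{eq:AZ},
\begin{equation}\label{eq:step}
\bigl|A_{\kappa-i}\,\beta_{s_{\kappa-i}}(\theta_{\kappa-i})-i(\alpha-s_{\kappa-i})\bigr|\le2\eps+O(\iota i)\qquad(1\le i\le\kappa).
\end{equation}

\begin{lemma}[Conservation modulo one]\label{lem:lattice}
Let $\theta_k$ and $\theta_k'$ be the orbits with parameters $(\tau,0)$ and $(\tau,\omega)$. Then
\[
\operatorname{dist}(Z'_\kappa-Z_\kappa-\omega,\ \Z)\le\zeta .
\]
\end{lemma}
\begin{proof}
Let $\Phi_s=\mathrm{id}+\eta V_s$ and $J=DV_0\,V_1-DV_1\,V_0$. Taylor's formula gives
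\begin{equation}\label{eq:comm}
\Phi_0\circ\Phi_1-\Phi_1\circ\Phi_0=\eta^2J+O(\eta^3).
\end{equation}
By (R1)--(R3) we have $G_{s'}(0)=0$ and $DG_s(0)V_{s'}(0)=-(\alpha-s)$ for all $s,s'$. So the $z$-component of $J$ is $-1$ at the origin, and $-1+O(\iota)$ along the orbits.

Define \emph{checkpoints} $k$ and integers $N_k$ as follows. The first checkpoint is $0$, with $N_0=0$. Let $k<\kappa-40$ be a checkpoint. If $s_k'=s_k$, the next checkpoint is $k+1$ and $N$ is unchanged. Otherwise it is $k+2$, and $N_{k+2}=N_k+s_k'-s_k$. Put
\[
R_k=\eta^{-2}(\theta_k'-\theta_k)-N_kJ(\theta_k)-(0,\omega),\qquad\text{so that } R_0=0 .
\]
We show by induction that at every checkpoint
\begin{equation}\label{eq:ind}
N_k\in\{-1,0,1,2\},\qquad|R_k|\le C_1\eta k,
\end{equation}
where the constant $C_1$ is fixed below and $T\le1/C_1$. Assume \eqref{eq:ind} at $k$. Then $|R_k|\le1$, so $\theta'_k-\theta_k=O(\eta^2)$ with a constant independent of $C_1$. Also
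\begin{equation}\label{eq:diff}
Z_k'-Z_k=\omega-N_k+O(\iota),\qquad\text{and so}\qquad|Z_k'-Z_k|\le3 .
\end{equation}

If $s_k'=s_k$, both orbits apply the same smooth map. Then $\theta'-\theta$ changes by $O(\eta^3)$ and $J$ changes by $O(\eta)$. Hence $R$ changes by $O(\eta)$.

If $s_k'\ne s_k$, then $|Z_k|,|Z_k'|\le3$. Since $k<\kappa-40$, we have $A_k,A_k'\ge20$. By \eqref{eq:local} and \eqref{eq:AZ}, each orbit moves toward the other side by at least $5$, so both change sides. Over two steps they thus apply $\Phi_0$ and $\Phi_1$ in opposite orders. By \eqref{eq:comm},
\[
\theta'_{k+2}-\theta_{k+2}=\theta_k'-\theta_k+(s_k'-s_k)\,\eta^2J(\theta_k)+O(\eta^3).
\]
The update of $N$ absorbs the middle term, and again $R$ changes by $O(\eta)$.

In both cases the constant in $O(\eta)$ is independent of $C_1$, and we take $C_1$ to be the larger one. It remains to bound $N$. It increases only if $Z_k'>Z_k$, and then \eqref{eq:diff} forces $N_k\le1$. It decreases only if $Z_k'<Z_k$, and then $N_k\ge0$. This proves \eqref{eq:ind}.

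The last checkpoint is $\kappa-40$ or $\kappa-39$, and \eqref{eq:diff} holds there. By \eqref{eq:AZ} and \eqref{eq:step}, the step from $\kappa-i$, for $i\le40$, changes $Z'-Z$ by the integer $i(s_{\kappa-i}-s'_{\kappa-i})$, up to an error $4\eps+O(\iota)$. The total error is at most $160\eps+O(\iota)\le\zeta$.
\end{proof}

\begin{lemma}[Final window]\label{lem:window}
Every orbit with $\tau\in I$ has $|Z_\kappa|\le1-4\zeta$.
\end{lemma}
\begin{proof}
We have $(1-\eta\lambda)^i=1+O(T)$ for $i\le\kappa$. So \eqref{eq:AZ} and \eqref{eq:step} give, for $1\le j\le\kappa$,
\begin{equation}\label{eq:sum}
\Bigl|Z_\kappa-(1-\eta\lambda)^jZ_{\kappa-j}-\sum_{i=1}^ji(\alpha-s_{\kappa-i})\Bigr|\le\zeta\,\frac{j(j+1)}2 .
\end{equation}
The sequence $s_0,\dots,s_\kappa$ is not constant. Indeed, $|Z_0|\le\iota T^2/\eta^2=O(\iota\kappa^2)$, so \eqref{eq:sum} with $j=\kappa$ would give $Z_\kappa>0$ if $s\equiv0$, and $Z_\kappa<0$ if $s\equiv1$.

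Let $j\ge1$ be the least index with $s_{\kappa-j}\ne s_\kappa$. If $Z_\kappa\le0$, then $Z_{\kappa-j}>0$ and the sum in \eqref{eq:sum} equals $\alpha j(j+1)/2-j$. Since $\alpha-\zeta\ge\frac13+4\zeta$,
\[
Z_\kappa\ \ge\ \frac{j(j+1)}6-j+4\zeta\ =\ \frac{(j-2)(j-3)}6-1+4\zeta\ \ge\ -1+4\zeta,
\]
because $j$ is an integer. If $Z_\kappa>0$, then $Z_{\kappa-j}\le0$ and the sum equals $j-(1-\alpha)j(j+1)/2$. The same computation with $1-\alpha$ gives $Z_\kappa\le1-4\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\tau\in I$ and use the notation of Lemma~\ref{lem:lattice}. The set of $\omega\in[0,1]$ with $Z_\kappa+\omega\in(2\zeta,3\zeta)+\Z$ has length $\zeta$. For such $\omega$, Lemma~\ref{lem:lattice} gives $Z_\kappa'\in(\zeta,4\zeta)+\Z$, and Lemma~\ref{lem:window} leaves only $Z'_\kappa\in(\zeta,4\zeta)$. Since $|A'_\kappa|\le2\eps$, we also have $Z'_{\kappa+1}>0$. The first step with $a<0$ is $\kappa$ or $\kappa+1$, so this initial point lies in $E_\eta^+$. In the same way, the interval $(-3\zeta,-2\zeta)$ gives points of $E_\eta^-$. Each of $E_\eta^\pm$ therefore contains at least a fraction $2\eps\zeta/3=p$ of the rectangle \eqref{eq:shift}.

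Let $W\subset U_T$ be compact, and let $\xi$ be a uniformly random shift from \eqref{eq:shift}. By Fubini's theorem,
\[
p\operatorname{Leb}(W)\le\E\operatorname{Leb}\bigl((W+\xi)\cap E_\eta^\pm\bigr)\le\operatorname{Leb}(W\cap E_\eta^\pm)+\E\operatorname{Leb}\bigl((W+\xi)\setminus W\bigr).
\]
The last term tends to zero because $\xi=O(\eta)$. Inner regularity extends \eqref{eq:main} to measurable $W$. Finally, given a limit law, pass to a subsequence along which $\one_{E_\eta^+}$ has a weak-$*$ limit $\pi$ in $L^\infty(U_T)$. Then $p\le\pi\le1-p$ by \eqref{eq:main}, and Theorem~\ref{thm:branches} identifies the law.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:data}}\label{app:data}
Write $x_i=(\xi_i,x_i')$, where $\xi_i\in\R^q$ collects the coordinates on which the labels depend. Take as sample $1$ the member of the larger class with the smallest $|\xi_i|$. Then $|\xi_1|$ is bounded in probability and $\sum_{i\ge2}y_1y_i\ge-1$. For $i\ge2$ put $c_i=-y_1y_i\,x_i\cdot x_1/|x_1|^2$. We have $x_i\cdot x_1=\xi_i\cdot\xi_1+|x_1'|g_i$ with independent standard normal $g_i$, and $|x_1'|^2/d\to1$. Hence $\sum c_i$ is bounded in probability, while $\sum c_i^2\to\gamma$ and $\max|c_i|\to0$ in probability.

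Condition on the $\xi_i$, the labels, $x_1$ and the $g_i$. Choose $d-q-1$ orthonormal vectors $e_k$ that are orthogonal to $x_1$ and to the $q$ label coordinates. The variables $X_{ik}=e_k\cdot x_i$, $i\ge2$, are independent standard normals. The candidate $w_*=e_k$ satisfies Assumption~\ref{ass:data} if all $X_{ik}\ne0$ and
\[
\Bigl(\sum_{i\ge2}c_i\one[X_{ik}>0],\ \ n^{-1/2}\sum_{i\ge2}y_1y_i\,\sigma(X_{ik})\Bigr)\in\Bigl(\frac13,\frac23\Bigr)\times(0,\infty).
\]
The first coordinate has mean $\frac12\sum c_i$, and the second has mean at least $-n^{-1/2}$. The covariance matrix is bounded above and below, because $(\one[X>0],\sigma(X))$ has nonsingular covariance for a standard normal $X$. By Lindeberg's theorem, the probability of success is bounded away from zero as long as $\sum c_i$ stays bounded. The candidates are independent and their number tends to infinity.\qed

\subsection{Proof of Theorem~\ref{thm:depth}}\label{app:depth}
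Define $\theta^*$ as follows. The first row $w$ of $W_1$ is $w_*$, no other row is orthogonal to an input, and $W_2=0$. If $L\ge3$, all entries of $W_3,\dots,W_L$ equal $1$ and all biases equal a small $b>0$. The outputs are then $O(b)$. The inequalities in Assumption~\ref{ass:data} are strict, so for small $b$ they hold with $r_i^*=r_i(\theta^*)$ in place of $\rho_i$. Let $\alpha$ be the resulting value, and put $\psi=\sum_ir_i^*\sigma(w_*\cdot x_i)$.

Near $\theta^*$ all units above the first layer are active on all samples, and the only preactivation that can vanish is $w\cdot x_1$. The output is $\tilde a\,\sigma(w\cdot x)$ plus terms free of $w$. Here $\tilde a=\chi\cdot W_2e_1$, with $\chi=(W_L\cdots W_3)^\top\ne0$, and $\chi=1$ if $L=2$. Let $V_s$ be the negative gradient of $f$ with $\sigma(w\cdot x_1)$ replaced by $s\,w\cdot x_1$. Let $u$ consist of the component of $w$ orthogonal to $x_1$ and of all other parameters, centered at $\theta^*$. Put
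\[
a=-\frac{\tilde a}{|\chi^*|^2\psi},\qquad z=\frac{w\cdot x_1}{|\chi^*|^2\,\psi\,r_1^*\,|x_1|^2},
\]
where $\chi^*=\chi(\theta^*)$. The last denominator is positive by Assumption~\ref{ass:data}.

On $\{z=0\}$, the difference $V_1-V_0$ is $\tilde ar_1x_1$ in the slot of $w$ and zero elsewhere. This is (R1). Along $V_s$,
\[
\frac d{dt}(w\cdot x_1)=\tilde a\Bigl(s\,r_1|x_1|^2+\sum_{i:\,w_*\cdot x_i>0}r_i\,x_i\cdot x_1\Bigr)-\lambda\,w\cdot x_1 .
\]
At $\theta^*$ the bracket equals $r_1^*|x_1|^2(s-\alpha)$, which gives (R2). At $\theta^*$ the column $W_2e_1$ is zero and has velocity $\psi\chi^*$. So $\tilde a$ has velocity $|\chi^*|^2\psi$, which is (R3). The last assertion of the theorem follows from Corollary~\ref{cor:error}.\qed

\subsection{Proof of Theorem~\ref{thm:wide}}\label{app:wide}
Let every $\ell_i$ be affine on $(-h_0,h_0)$, and put $\vartheta_j=\sqrt m\,(a_j,w_j)$. Initially these are independent $N(0,I_{d+1})$ vectors. While all outputs lie in $(-h_0,h_0)$ we have $r_i=\rho_i$. By homogeneity, each $\vartheta_j$ then evolves on its own under
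\begin{equation}\label{eq:one}
(a,w)\mapsto(1-\eta\lambda)(a,w)+\eta\sum_i\rho_i\bigl(\sigma(w\cdot x_i),\ a\,\one[w\cdot x_i>0]\,x_i\bigr).
\end{equation}
This is GD for one neuron with linear losses, and it does not involve $m$. By Appendix~\ref{app:depth}, it has the reversal point $(0,w_*)$. Let $q>0$ be the Gaussian measure of the corresponding set $U_T\subset\R^{d+1}$. Call a neuron \emph{marked} if $\vartheta_j$ starts in $U_T$.

Let $\mathcal G$ be the event that $|\theta_0|^2\le2(d+1)$, that $\max_i|h_{\theta_0}(x_i)|\le h_0/2$, and that at least $qm/2$ neurons are marked. Each initial output is an average of independent centered subexponential variables. Bernstein's inequality gives $\PP(\mathcal G)\ge1-Ce^{-cm}$. Under \eqref{eq:one} we have $|\theta_{k+1}-\theta_k|\le C'\eta|\theta_k|$, with $C'$ independent of $m$ and $T$. Moreover,
\[
|h_\theta(x)-h_{\theta'}(x)|\le|x|\,|\theta-\theta'|\,(|\theta|+|\theta'|).
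\]
So for $T$ small, independently of $m$, the outputs stay in $(-h_0,h_0)$ up to time $T$ on $\mathcal G$.

Given a sequence $\eta\to0$, pass to a subsequence along which \eqref{eq:one} has a limit law $(\mu_\vartheta)$ on $\R^{d+1}$. Then $\sqrt m\,\Theta_\eta$ has the limit law $\bigotimes_j\mu_{\vartheta_j}$ on $\mathcal G$. Indeed, \eqref{eq:young} factorizes for test functions that are products over neurons, and the general case follows by approximation. By Theorem~\ref{thm:main}, the factor of each marked neuron has two atoms of mass at least $p$. They are at distance at least $2c_1T^2$, for some $c_1>0$.

(i) Fix $\theta_0\in\mathcal G$ and the predicted point $\bar\theta(\theta_0)$. Under the product law, each marked neuron is at distance at least $c_1T^2/\sqrt m$ from its predicted value with probability at least $p$, independently of the others. By Chernoff's bound, at least $pqm/4$ of them are that far, except with probability $e^{-pqm/16}$. In that case the error is at least $c_1T^2\sqrt{pq}/2$. Lemma~\ref{lem:young}(ii) gives the claim along the subsequence, for any smaller $\delta$. The original sequence was arbitrary, so (i) follows.

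(ii) Fix a point in the support of each unmarked factor, and choose the atoms of the marked factors freely. By Lemma~\ref{lem:young}(i), this gives at least $2^{qm/2}$ limit points, for almost every $\theta_0\in\mathcal G$. On the branch $-$, a marked neuron contributes nothing to the output at $x_1$. On the branch $+$, its rescaled outer weight has a fixed sign and size of order $T$, and its rescaled preactivation is at least of order $T^2$. It thus contributes at least $c_2T^3/m$ in absolute value, with the same sign for all marked neurons. The choices ``all $+$'' and ``all $-$'' give outputs that differ by at least $c_2qT^3/2$.\qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
\paragraph{Construction.}
Let $\eps>0$ be small. We define a point $\theta^*$ layer by layer, and weights that are not mentioned are zero. Two first-layer units have weight vector $\eps w_\circ$. Write their outputs as $\eps p_1$ and $\eps p_2$, so that $p_1=p_2=1$ on $x_1$ and $p_1=p_2=0$ on the other inputs. The remaining first-layer units have weight vectors of length $\eps$ that are orthogonal to no input. Three second-layer units, with weights $1/\eps$, have the preactivations
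\[
z=p_1-1,\qquad P_1=p_1-\tfrac12,\qquad P_2=p_2-\tfrac12 .
\]
Two third-layer units have the preactivations
\[
H=\tfrac14\sigma(P_1)+2\sigma(P_2)-\sigma(z)-\tfrac98+\eps,\qquad
v=-\sigma(P_1)+2\sigma(P_2)+2\sigma(z)-\tfrac12 .
\]
The sum $\sigma(H)+\sigma(v)$ passes through one unit of each later hidden layer, with weight $1$ and bias $\eps$. It enters the output with the sign of $\rho_1$. All other units above the first layer have bias $-1$.

All outputs are $O(\eps)$, so $r_1=\rho_1+O(\eps)$. On the inputs $x_i$ with $i\ge2$, the second and third layers are strictly inactive, so these samples give no gradient to the first three layers. The only vanishing preactivations are $z$ and $v$ on $x_1$. From now on these letters denote the values on $x_1$, as functions of $\theta$. Put $s=\one[z>0]$ and $s'=\one[v>0]$.

The first-layer weights contribute terms of order $\eps^{-2}$ to the velocities of $z$, $P_1$, $P_2$ and $\hat v$. All other parameters, and the weight decay, contribute $O(1)$. At $\theta^*$, after division by $|r_1||x_1|^2\eps^{-2}$ and up to $O(\eps^2)$,
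\[
\dot z=\dot P_1=\tfrac14-s+s'(2s-1),\qquad\dot P_2=2+2s',\qquad\dot{\hat v}=2\dot P_2-\dot P_1 .
\]
In these units $\beta_0\approx\frac14$, $\beta_1\approx-\frac34$, $\nu_s\approx4-\beta_s$ and $e=2$. So the fraction in \eqref{eq:pi} is close to $\frac14$, and so is $\alpha:=\beta_0/(\beta_0-\beta_1)$. Fix $\eps$ small and work in a small neighborhood of $\theta^*$. There:
\begin{itemize}
\item If $s'=0$, both fields point toward $\{z=0\}$. Also $\nu_s>e|\beta_s|$, so each GD step raises $v$ by an amount between two positive multiples of $\eta$.
\item If $s'=1$, both fields point away from $\{z=0\}$, and $v$ increases.
\end{itemize}
Let $U$ be a small ball around a point very close to $\theta^*$ with $z<0$, $v<0$ and $|z|\ll|v|$. For a suitable small $T$, trajectories from $U$ stay in the neighborhood until time $T$. They reach $\{z=0\}$, and then follow the sliding field $(1-\alpha)V_0+\alpha V_1$ until $v=0$ at a time $t_*<T$. The two fields with $s'=1$ give the continuations $\theta^\pm$.

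\paragraph{The value $\alpha(\theta(t_*))$ is irrational almost everywhere.}
The field $V_0$ is transversal to $\{z=0\}$. Within that surface, the sliding field is transversal to $\Sigma=\{z=\hat v=0\}$. So $\theta_0\mapsto\theta(t_*)$ is the restriction of a $C^1$ retraction onto $\Sigma$, which is a submersion near $\theta^*$. Varying the weight $\frac14$ in $H$ moves $\theta^*$ within $\Sigma$ and changes $\alpha$ at the rate $1+O(\eps^2)$. Hence every level set of $\theta_0\mapsto\alpha(\theta(t_*))$ is null.

\paragraph{The oscillation.}
Fix $\theta_0$ with $\alpha(\theta(t_*))$ irrational, and from now on evaluate $\alpha,\beta_s,\nu_s,e$ at $\theta(t_*)$. Consider the auxiliary iteration in which the unit $v$ is kept switched off. It agrees with GD up to the first index with $v_k>0$. Limits of Euler polygons are Filippov solutions, and these are unique forward in time when both fields point toward the switching surface \cite[\S\S7, 10]{filippov}. So the auxiliary orbit converges to the sliding trajectory. After the switch GD keeps its side. It is therefore $o(1)$-close to $\theta^+$ if $z_k>0$ at the first index with $v_k>0$, and to $\theta^-$ otherwise. Let $E_\eta^+$ be the set of initial points of the first kind.

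Put $X_k=z_k/\eta$. For $k\eta=t_*+o(1)$, the last change of side took place $o(1)$ time earlier, because $z=o(1)$ during sliding and its speed is bounded below. Hence
\[
X_k\in[\beta_1-o(1),\beta_0+o(1)],\qquad X_{k+1}=X_k+\beta_{s_k}+o(1),
\]
and
\begin{equation}\label{eq:dv}
(v_{k+1}-v_k)/\eta=\nu_{s_k}+e\bigl(\sigma(X_{k+1})-\sigma(X_k)\bigr)+o(1).
\end{equation}
Regard $(\beta_1,\beta_0]$ as a circle. Over a bounded number of steps, $X_k$ is $o(1)$-close to an orbit of the rotation by the irrational fraction $\alpha$. Such orbits equidistribute, uniformly in the starting point. Under the uniform law, \eqref{eq:dv} has mean $(1-\alpha)\nu_0+\alpha\nu_1$. Since $\alpha<\frac12$, the rotation has $X_{k+1}>0$ exactly when $X_k\in(-\beta_0,0]$. This event has probability $\alpha$, and on it $X_{k+1}$ is uniform on $(0,\beta_0]$. So \eqref{eq:dv} multiplied by $s_{k+1}$ has mean $\alpha(\nu_0+e\beta_0/2)$. The ratio of the second mean to the first is the number $\pi$ in \eqref{eq:pi}.

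\paragraph{Averaging.}
Raise the initial bias of the unit $v$ by $\tau\eta$, where $\tau\in[0,\Lambda]$. In the auxiliary iteration this adds $\tau\eta(1-\eta\lambda)^k$ to $v_k$ and changes no other parameter. The values of $\tau$ for which the unit first switches on at index $k+1$ form an interval. Apart from the two intervals at the ends of $[0,\Lambda]$, its length is $\exp(\lambda t_*)(v_{k+1}-v_k)/\eta+o(1)$. The indices that occur are consecutive, and their number is of order $\Lambda$. The preceding paragraph thus gives, for almost every $\theta_0\in U$,
\[
\lim_{\Lambda\to\infty}\limsup_{\eta\to0}\Bigl|\frac1\Lambda\int_0^\Lambda\one_{E_\eta^+}(\theta_0+\tau\eta\,e_b)\,d\tau-\pi(\theta_0)\Bigr|=0,
\]
where $e_b$ is the direction of that bias. Integrate against a continuous function with compact support in $U$. The shifts change the integral by $o(1)$. By dominated convergence, $\one_{E_\eta^+}\to\pi$ weak-$*$ along every sequence $\eta\to0$, which proves the theorem.\qed

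\subsection{Proof of Corollary~\ref{cor:neuron}}\label{app:neuron}
Write $z_i=w\cdot x_i$, so that $r_i=\frac12(1-a\sigma(z_i))$ and $f=r_1^2+r_2^2$. Here $a$ is the outer weight itself. Assumption~\ref{ass:data} holds with $\alpha=\frac12$ for the vector $w_*$ with $(z_1,z_2)=(0,1)$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:young}(i), almost every $\theta_0\in U_T$ lies in each of $E_\eta^\pm$ for arbitrarily small $\eta$. At time $T$, both branches have $a$ small and positive and $z_2$ close to $1$.

\emph{The branch $-$.} While $z_1<0<z_2$, GD reads
\[
a\mapsto a+\eta r_2z_2,\qquad z_2\mapsto z_2+\eta r_2a,\qquad z_1\mapsto z_1-\eta r_2a/2 .
\]
Suppose that $a,z_2,r_2>0$ and $0<z_2^2-a^2\le2$, as holds at step $\lfloor T/\eta\rfloor$. Then $az_2<1$, so $a^2+z_2^2\le3$. One step multiplies $z_2^2-a^2$ by $1-\eta^2r_2^2$ and multiplies $r_2$ by $1-O(\eta)$. For small $\eta$ these conditions therefore persist, and $z_1$ stays negative. Hence $f\ge r_1^2=\frac14$ from then on.

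\emph{The branch $+$.} In the region $a,z_1,z_2>0$ the loss is smooth. Follow GF from $\theta^+(T)$, where $f<\frac12$. The quantity $|w|^2-a^2$ is conserved, and $a|w|$ is bounded because $f$ decreases. So the trajectory is bounded. Since $f=\frac12$ when $a=0$, the weight $a$ stays bounded away from zero. At $z_1=0$ we would have $\dot z_1=a(r_1-r_2/2)\ge a/4$, and likewise for $z_2$, so the trajectory stays in the region. There,
\[
|\nabla f|^2\ge a^2|r_1x_1+r_2x_2|^2\ge a^2f/2 .
\]
Thus GF converges to a zero of $f$, which lies inside the region. For small $\eta$, GD follows it into any given neighborhood of that zero. In such a neighborhood, the displayed inequality and the descent lemma make $f(\theta_k)$ decay geometrically, and they bound the remaining path length by a constant times $\sqrt{f(\theta_k)}$. So GD stays in the region and $f(\theta_k)\to0$.\qed

\end{document}
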